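# Linear Mini-Max Estimators for the Case of an Arbitrary Bowl-Shaped Loss Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $dY_t=\theta(t)dt+dW_t$ on $[0,1]$, with $\theta$ in a symmetric convex set $\Theta\subset L_2[0,1]$, and let a continuous linear function $L(\theta)$ be estimated by $\int m\,dY$. Helmes and Srinivasan proved that the inf-sup risk equals the sup-inf risk under *quartic* loss. We show that under *every* symmetric bowl-shaped loss the first is at most twice the second, and that the constant 2 is sharp. We characterize the losses for which equality always holds. They include $|x|^p$ for all $p>0$ and the Cauchy and Welsch losses, but not the truncated quartic loss. We also show that under $|x|^p$, $p\ge2$, the linear minimax risk is at most $4/3^{3/4}=1.7547\ldots$ times the non-linear one. This constant is approached as $p\to\infty$.

## 1 Introduction

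Suppose that we observe

$$dY(t)=\theta(t)dt+dW(t),\qquad 0\le t\le1,\tag{1.1}$$

with $W$ a standard Wiener process. By a *problem* $(\Theta,L)$ we mean a non-empty symmetric convex set $\Theta\subset L_2[0,1]$ together with a linear function $L$ which is continuous on $\Theta$. The set need not be closed or bounded. For a loss function $w$ and $m\in L_2[0,1]$ put

$$R(\theta,m)=E_\theta\, w\big(\langle m,Y\rangle-L(\theta)\big),\qquad \overline V=\inf_m\sup_{\theta\in\Theta}R(\theta,m),\qquad \underline V=\sup_{\theta\in\Theta}\inf_m R(\theta,m).$$

The minimax theorem $\overline V=\underline V$ says that, for linear estimators, the whole problem is no harder than its hardest one dimensional subproblem. It is due to Ibragimov and Hasminski [8] for quadratic loss and to Helmes and Srinivasan [7] for quartic loss. Donoho [3] proved it for squared error, absolute error and the length of confidence intervals, on convex sets which need not be symmetric. His method extends readily to convex losses, and we claim no novelty for that case. The underlying trade-off between bias and variance is developed in [1] and [10]. It does not by itself compare $\overline V$ with $\underline V$ when the loss is not convex.

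Our main result, Theorem 4.3, covers all symmetric bowl-shaped losses. It states that

$$\underline V\le\overline V\le2\,\underline V,$$

that 2 cannot be lowered, and that equality on the left holds in all problems if and only if certain planar sets determined by $w$ are convex. We verify this criterion for a large class of non-convex losses.

Helmes and Srinivasan also showed that the ratio of the non-linear to the linear quartic minimax risk is at least some $\kappa>0$, which they did not evaluate. The reciprocal ratio is known to be at most $1.25$ for squared error [4] and $1.23$ for absolute error [3]. Foucart and Paouris [6] transfer the latter result to all losses $|x|^p$, $p\geq 1$, with a constant which grows with $p$. We prove that one constant serves for all $p\ge2$, and we find the best such constant.

Section 2 collects the tools. Section 3 studies the risk in the plane of bias and standard deviation, and Section 4 deduces the minimax theorems for (1.1). Non-linear estimators are treated in Section 5, and examples in Section 6.

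## 2 Preliminaries and Notations

Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. A *loss* is an even function $w:\mathbb R\to[0,\infty)$ with $w(0)=0$ which is non-decreasing and left-continuous on $[0,\infty)$. Put $w_\infty=\sup w\le\infty$. On the quadrant $\mathcal Q=[0,\infty)^2$, ordered coordinatewise, define

$$r(b,s)=E\,w(b+sZ),\qquad \bar r(P)=\inf_{P'\ge P}r(P').$$

Thus $R(\theta,m)=r(|L(\theta)-\langle m,\theta\rangle|,\|m\|)$.

The function $r$ is non-decreasing in $b$, and $r(0,s)$ is non-decreasing in $s$. By Fatou's lemma $r$ is lower semi-continuous. Moreover $r\le w_\infty$, and $r(b,s)\to w_\infty$ as $b+s\to\infty$. Hence for $0\le\gamma<w_\infty$ the set

$$S_\gamma=\{P\in\mathcal Q: r(P)\le\gamma\}$$

is compact, and

$$D_\gamma:=\{P\in\mathcal Q:\bar r(P)\le\gamma\}=\{P\in\mathcal Q: P\le P'\text{ for some }P'\in S_\gamma\}.$$

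We need two known results. The first is due to Fan [5].

**Theorem 2.1** *Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $T$ be a convex set. Let $f:X\times T\to\mathbb R$ be convex and lower semi-continuous in its first variable and concave in its second. Then $\min_X\sup_Tf=\sup_T\min_Xf$.*

The second is a form of the convexity of two-sided Gaussian chance constraints, cf. Lubin, Bienstock and Vielma [11] and the treatment of confidence intervals in [3]. We include a proof which covers all probability levels.

**Lemma 2.2** *For $d\ge0$ the function $\pi_d(b,s)=\Pr(|b+sZ|>d)$ is quasi-convex on $\mathcal Q$.*

**Proof.** For $0<\alpha<1$ define $c(b)>0$ by $\Phi(c-b)-\Phi(-c-b)=1-\alpha$. Implicit differentiation gives $c'(b)=\tanh(b\,c(b))$. So $c$, and therefore $c'$, increases on $[0,\infty)$.

The $(1-\alpha)$-quantile $q(b,s)$ of $|b+sZ|$ equals $s\,c(b/s)$ for $s>0$ and $b$ for $s=0$. It is the continuous extension of the perspective of a convex function, hence convex. Thus $\{\pi_d\le\alpha\}=\{q\le d\}$ is convex. The level $\alpha=0$ follows by intersection. ⋄

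## 3 The Two Dimensional Problem

For $0\le\gamma<w_\infty$ let

$$\Gamma(\gamma)=\sup\{\bar r(M): M\in\operatorname{conv}S_\gamma\}.\tag{3.1}$$

We shall see in Section 4 that this is the supremum of $\overline V$ over the problems with $\underline V\le\gamma$. Call $w$ *regular* if $D_\gamma$ is convex for all $0\le\gamma<w_\infty$. Every point of $\operatorname{conv}D_\gamma$ lies below a point of $\operatorname{conv}S_\gamma$, so

$$D_\gamma\text{ is convex}\iff\operatorname{conv}S_\gamma\subset D_\gamma\iff\Gamma(\gamma)\le\gamma.\tag{3.2}$$

**Theorem 3.1** *For every loss, $\Gamma(\gamma)\le2\gamma$. No smaller constant is valid for all losses.*

**Proof.** Let $\mu$ be the measure on $[0,\infty)$ with $\mu[0,x)=w(x)$. Then $r=\int\pi_d\,\mu(\mathrm dd)$. If $M'$ lies on the segment $[P,Q]$, Lemma 2.2 gives $\pi_d(M')\le\pi_d(P)+\pi_d(Q)$ for every $d$. Hence

$$r(M')\le r(P)+r(Q).$$

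A point $M\in\operatorname{conv}S_\gamma$ lies in a triangle with vertices in $S_\gamma$. Increasing its first coordinate, we reach a point $M'\ge M$ on an edge. Therefore $\bar r(M)\le r(M')\le2\gamma$.

For the second assertion let $t\to\infty$ and take

$$w(x)=1\{|x|>1\}+\frac{1\{|x|>3\}}{\Phi(-t)},\qquad P=(3,0),\quad Q=\Big(\frac12,\frac5{2t}\Big),\quad M=\Big(2,\frac1t\Big).$$

Then $M\in[P,Q]$, $r(P)=1$, and

$$\gamma:=r(Q)=\Phi(-t/5)+\Phi(-3t/5)+1+\frac{\Phi(-7t/5)}{\Phi(-t)}$$

exceeds 1 and tends to 1. Let $(b,s)\ge M$. If $s\le2/t$, then $r(b,s)\ge\Phi(t/2)+1$. If $s>2/t$, then $r(b,s)\ge\Phi(-t/2)/\Phi(-t)$, which tends to infinity. So $\Gamma(\gamma)\ge\bar r(M)\ge2-o(1)$. ⋄

If $w$ is convex, then so is $r$, and $w$ is regular by (3.2). By Lemma 2.2 the losses $1\{|x|>d\}$ are regular as well. The next theorem supplies many other non-convex regular losses.

**Theorem 3.2** *Let $w$ be a continuous loss of at most exponential growth which is $C^2$ on $(0,\infty)$, with $w'>0$ there. Put $\psi=w''/w'$. Suppose that, for some $x_0\in[0,\infty]$, the function $\psi$ is convex on $(0,x_0)$ and is non-positive and non-decreasing on $(x_0,\infty)$. Then $w$ is regular.*

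**Proof.** Fix $v,t>0$ and put $G(s)=r(v-ts,s)$ for $0\le s\le v/t$. We shall prove that, at interior points,

$$G'(s)=0\ \Longrightarrow\ G''(s)>0.\tag{3.3}$$

This suffices. Indeed, the continuous function $G$ then has no interior local maximum. So a segment of negative slope with end points in $S_\gamma$ lies in $S_\gamma$. Any other segment with end points in $S_\gamma$ lies below one of its end points. It follows that $D_\gamma$ is convex.

Write $G$ as $\int_0^\infty\pi_x(v-ts,s)\,w'(x)dx$ and differentiate. Since $w'$ is odd, we get

$$s^2G'(s)=\int_{\mathbb R}(x-v)\,\varphi\Big(t+\frac{x-v}{s}\Big)w'(x)\,dx.\tag{3.4}$$

The growth assumption justifies this and one further differentiation. The hypotheses are invariant under dilations of $w$, so we may assume that the critical point is $s=1$. Put $b=v-t>0$ and

$$q=\int w'(x)\varphi(x-b)\,dx>0,\qquad h(x)=\frac{w'(x)\varphi(x-b)}q,\qquad k_j=\int(x-v)^jh(x)\,dx.$$

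The function $h$ has the sign of $x$. We have $k_0=1$, and $G'(1)=0$ means $k_1=0$. Differentiating (3.4) gives

$$G''(1)=q\,(k_3+tk_2).\tag{3.5}$$

Note that $k_3+vk_2=\int x(x-v)^2h\,dx>0$. If $k_2\le0$, then $k_3+tk_2\ge k_3+vk_2>0$, and (3.3) holds.

Now let $k_2>0$. It is enough to show that $k_3\ge0$. We compare $h$ with normal densities by the classical method of counting sign changes, cf. Karlin and Novikoff [9]. Let $\varphi_\tau$ be the normal density with mean $v$ and variance $\tau$. On $(-\infty,0)$ we have $h-\varphi_\tau<0$. On $(0,\infty)$ the difference has the sign of $\Delta_\tau=\ln h-\ln\varphi_\tau$, and

$$\Delta_\tau'(x)=\psi(x)-t+(\tau^{-1}-1)(x-v).\tag{3.6}$$

We first show that $k_2<1$ if $x_0<\infty$. In this case $\{\psi<t\}$ is an interval unbounded on the right, and $\Delta_1'\le-t$ for large $x$. Hence $\{h>\varphi_1\}$ is a bounded interval. It is non-empty because $\int(h-\varphi_1)=0$. If $x_1,x_2$ are its end points, then

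$$k_2-1=\int(x-x_1)(x-x_2)(h-\varphi_1)\,dx<0.$$

Next take $\tau=k_2$. By (3.6), $\Delta_\tau'$ is continuous and convex on $(0,x_0)$. If $x_0<\infty$, it is also non-decreasing beyond $x_0$, since then $\tau<1$. In either case $\{\Delta_\tau'<0\}$ is an interval, so $\Delta_\tau$ cannot take the signs $+,-,+,-$ in this order. Therefore $h-\varphi_\tau$, which starts with a negative sign, has at most three sign changes on $\mathbb R$.

On the other hand, $h-\varphi_\tau$ is orthogonal to all quadratic polynomials, so it has at least three sign changes. If these occur at $x_1,x_2,x_3$, then

$$k_3=\int(x-x_1)(x-x_2)(x-x_3)(h-\varphi_\tau)\,dx\ge0.$$

By (3.5) this proves (3.3). ⋄

## 4 The Infinite Dimensional Case

We return to (1.1). Given a problem $(\Theta,L)$, let

$$A_\theta=\{(b,s)\in\mathcal Q: b+s\|\theta\|\ge|L(\theta)|\},\qquad A=\bigcap_{\theta\in\Theta}A_\theta.$$

The following lemma restates the trade-off of [3] and [10]. Some care is needed because $r$ need not increase with $s$.

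**Lemma 4.1** *For every loss, $\overline V=\inf_Ar$ and $\inf_mR(\theta,m)=\inf_{A_\theta}r$. A linear minimax estimator exists.*

**Proof.** Let $b(m)=\sup_\Theta|L(\theta)-\langle m,\theta\rangle|$. If $b(m)=\infty$, the maximal risk of $m$ is $w_\infty$. Otherwise it equals $r(b(m),\|m\|)$, by monotonicity and lower semi-continuity, and $(b(m),\|m\|)\in A$.

By symmetry of $\Theta$ and Theorem 2.1, applied to a weakly compact ball,

$$b^*(s):=\min_{\|m\|\le s}b(m)=\sup_{\theta\in\Theta}\big(L(\theta)-s\|\theta\|\big).$$

So $b^*$ is convex and non-increasing, and $A=\{(b,s):b\ge b^*(s)\}$. Given $\varepsilon>0$, choose $\delta>0$ with $|L|\le\varepsilon$ on $\Theta\cap\{\|\theta\|\le\delta\}$. By scaling, $|L(\theta)|\le\varepsilon\max(1,\|\theta\|/\delta)$ on $\Theta$. Thus $b^*(\varepsilon/\delta)\le\varepsilon$, and $b^*(\infty)=0$. In particular $A\neq\emptyset$, and the first paragraph gives $\overline V\ge\inf_Ar$.

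Conversely, let $(b,s)\in A$, and choose $m$ with $\|m\|\le s$ and $b(m)=b^*(s)$. If $\|m\|=s$, the maximal risk of $m$ is at most $r(b,s)$. If $\|m\|<s$, then $b^*$ is constant on $[\|m\|,s]$. By convexity it remains constant thereafter, so $b(m)=0$. The maximal risk is then $r(0,\|m\|)\le r(0,s)\le r(b,s)$. Hence $\overline V=\inf_Ar$.

If $\overline V<w_\infty$, the infimum is attained by compactness. If $\overline V=w_\infty$, every $m$ is minimax. Finally, the formula for $\inf_mR(\theta,m)$ is the case $\Theta=[-\theta,\theta]$. ⋄

**Theorem 4.2** *For every loss and $0\le\gamma<w_\infty$, the supremum of $\overline V$ over all problems with $\underline V\le\gamma$ equals $\Gamma(\gamma)$. The same supremum is obtained over compact two dimensional rectangles $\Theta$.*

**Proof.** Let $\underline V\le\gamma$. By Lemma 4.1 and compactness, $S_\gamma$ meets every $A_\theta$. Apply Theorem 2.1 to the function $L(\theta)-s\|\theta\|-b$ on $\operatorname{conv}S_\gamma\times\Theta$. It yields a point $M\in A\cap\operatorname{conv}S_\gamma$. All points above $M$ belong to $A$, so $\overline V\le\bar r(M)\le\Gamma(\gamma)$.

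Conversely, let $M=(b_0,s_0)\in\operatorname{conv}S_\gamma$. For orthonormal $e_1,e_2$ and $\varepsilon>0$ consider

$$\Theta_\varepsilon=\{x_1e_1+x_2e_2:|x_1|\le\varepsilon,\ |x_2|\le1/\varepsilon\},\qquad L=b_0x_1/\varepsilon+s_0x_2.$$

Here $|L(\theta)|\le b_0+s_0\|\theta\|$, so $M\in A_\theta$ for all $\theta\in\Theta_\varepsilon$. A half-plane which contains $M$ must meet $S_\gamma$. Hence $\underline V\le\gamma$.

Taking $\theta=\varepsilon e_1$ and $\theta=e_2/\varepsilon$, we see that all points of $A$ satisfy

$$b+\varepsilon s\ge b_0,\qquad s+\varepsilon b\ge s_0.$$

Let $\varepsilon\to0$ along any sequence, and choose minimizers of $r$ over the corresponding sets $A$. A subsequence either tends to infinity, where $r\to w_\infty$, or converges to a point above $M$. By lower semi-continuity, $\liminf_{\varepsilon\to0}\overline V\ge\bar r(M)$. ⋄

We can now prove the main theorem.

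**Theorem 4.3**

(i) *For every loss and every problem,*

$$\sup_{\theta\in\Theta}\inf_mR(\theta,m)\ \le\ \min_m\sup_{\theta\in\Theta}R(\theta,m)\ \le\ 2\sup_{\theta\in\Theta}\inf_mR(\theta,m).$$

(ii) *The constant 2 is best possible, even for bounded losses and two dimensional rectangles.*

(iii) *For a given loss, $\overline V=\underline V$ holds in every problem if and only if the loss is regular. In particular, it holds for all convex losses and for all losses satisfying the hypotheses of Theorem 3.2.*

**Proof.** Always $\underline V\le\overline V\le w_\infty$, so equality holds if $\underline V=w_\infty$. Otherwise $\overline V\le\Gamma(\underline V)$ by Theorem 4.2. This is at most $2\underline V$ by Theorem 3.1, and at most $\underline V$ for a regular loss by (3.2).

If equality holds in every problem, Theorem 4.2 gives $\Gamma(\gamma)\le\gamma$ for all $\gamma<w_\infty$, so the loss is regular. Statement (ii) follows from Theorem 4.2 and the example in the proof of Theorem 3.1. ⋄

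**Remark 1.** As in [3], symmetry can be dropped if affine estimators $c+\langle m,Y\rangle$ are allowed. With the best $c$, the maximal bias over a convex set $\Theta$ is $b(m)$ computed on $\Theta_0=\frac12(\Theta-\Theta)$. If $L$ is continuous on $\Theta_0$, Theorem 4.3 therefore compares the affine minimax risk over $\Theta$ with the supremum of the affine minimax risks over segments in $\Theta$.

## 5 Linear versus Non-Linear Estimators

In this section $w(x)=|x|^p$ with $p\ge2$. We write

$$n=p-1,\qquad\nu_p=E|Z|^p,\qquad K=4/3^{3/4}=1.7547\ldots$$

The non-linear and linear minimax risks for a normal mean bounded by $a$ are

$$H_p(a)=\inf_T\sup_{|\theta|\le a}E|T(\theta+Z)-\theta|^p,\qquad\Lambda_p(a)=\inf_{c\in\mathbb R}E|(1-c)a+cZ|^p.$$

Both are non-decreasing in $a$. Put $\kappa_p=\inf_{a>0}H_p(a)/\Lambda_p(a)$. The constant $\kappa$ of [7, Eq. (5.3)] is $\kappa_4$. The number $K$ will enter through the identity

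$$\min_y e^{-y/2}\cosh y=K/2,\qquad\text{attained at }y_0=\tfrac12\ln3=0.5493\ldots\tag{5.1}$$

Our lower bounds use priors on two or three equally spaced points. For such priors cf. Bischoff and Fieger [2] and, under zero-one loss, Zeytinoglu and Mintz [12].

**Lemma 5.1** *Let $B(t)=t^pe^{-t^2/2}(1+t^2/n)^{-1/2}$. Then $H_p(t)\ge B(t)$ and $H_p(2t)\ge\frac43B(t)$. Moreover,*

$$B(\sqrt n)\ge\tfrac12e^{-1/(6n)}\nu_p\qquad\text{and}\qquad B(\sqrt n)\ge(2e)^{-1/2}\nu_p.\tag{5.2}$$

**Proof.** For $\alpha,\beta>0$ the minimum over $u$ of $\alpha(u+t)_+^p+\beta(t-u)_+^p$ is $(2t)^p(\alpha^{-1/n}+\beta^{-1/n})^{-n}$. For $\alpha=\varphi(x+t)$ and $\beta=\varphi(x-t)$ this equals

$$2t^pe^{-t^2/2}\varphi(x)\cosh(tx/n)^{-n}\ \ge\ 2t^pe^{-t^2/2}\varphi(x)e^{-t^2x^2/(2n)}.$$

Integrate over $x$ and translate. For any estimator $T$ and any $\theta'=\theta+2t$ we get

$$E_\theta(T-\theta)_+^p+E_{\theta'}(\theta'-T)_+^p\ge2B(t).$$

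So the risks at $-t,t$ add up to at least $2B(t)$, and those at $-2t,0,2t$ to at least $4B(t)$.

Next, $\nu_p=2^{p/2}(n/2)!/\sqrt\pi$. Stirling's formula reads $z!=\sqrt{2\pi z}\,(z/e)^ze^{J(z)}$, where $J$ is decreasing and $0<J(z)<1/(12z)$. It gives $B(\sqrt n)/\nu_p=\frac12e^{-J(n/2)}$. This ratio increases with $n$ and equals $(2e)^{-1/2}$ at $n=1$. Both bounds in (5.2) follow. ⋄

**Lemma 5.2** *For all $a>0$,*

$$\Lambda_p(a)\le a^pe^{-a^2/2}\big(1+e^{-2(p-a^2)}\big),\tag{5.3}$$

$$\Lambda_p(a)\le\frac K2\,\nu_p\exp\Big\{-y_0\Big(\frac{\sqrt p}a-\frac12\Big)+\frac{y_0^2}{2a^2}\Big\}.\tag{5.4}$$

**Proof.** For (5.3) take $c=a^2/p$ and $x=(1-c)a+cZ$, and take expectations in

$$|x|^p\le a^p\big(e^{p(x/a-1)}+e^{p(-x/a-1)}\big).$$

For (5.4) let $U(z)=E|z+Z|^p/\nu_p$. Homogeneity gives $br_b+sr_s=pr$, and the heat equation gives $r_s=sr_{bb}$. Hence

$$U''+zU'=pU,\qquad U(0)=1,\quad U'(0)=0.\tag{5.5}$$

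For $z\ge0$ we have $U'\ge0$, so $U''\le pU$ and $U(z)\le\cosh(\sqrt p\,z)$. Choosing $c=1/(1+\eta)$ with $\eta\ge0$, we obtain

$$\Lambda_p(a)\le\nu_p\frac{U(a\eta)}{(1+\eta)^p}\le\nu_p\cosh(\sqrt p\,a\eta)\,e^{-p\eta+p\eta^2/2}.$$

Now put $\eta=y_0/(a\sqrt p)$ and use (5.1). ⋄

**Lemma 5.3** *For all $p\ge2$ and $a>0$, $\Lambda_p(a)\le KH_p(a)$.*

**Proof.** For $\delta\ge0$ put $a_\delta=2\sqrt{n/(1+\delta)}$, and let $\delta_1=3/(4n)$. By (5.4),

$$\Lambda_p(a_\delta)\le\frac K2\nu_pe^{-g(\delta)},\qquad g(\delta)=\frac{y_0}2\Big(\sqrt{(1+1/n)(1+\delta)}-1\Big)-\frac{y_0^2(1+\delta)}{8n}.\tag{5.6}$$

The function $g$ is concave. Since $\sqrt{1+1/n}\ge1+(\sqrt2-1)/n$, we have $g(0)>0$. By the Cauchy–Schwarz inequality, $\sqrt{(1+1/n)(1+\delta_1)}\ge1+\sqrt3/(2n)$. Therefore

$$n\,g(\delta_1)\ge\frac{\sqrt3\,y_0}4-\frac{7y_0^2}{32}=0.171\ldots>\frac16.\tag{5.7}$$

We distinguish four ranges of $a$.

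(a) Let $a\le\sqrt n$. By (5.3) and $H_p(a)\ge B(a)$,

$$\Lambda_p(a)/H_p(a)\le\sqrt2\,(1+e^{-2})<1.61<K.$$

(b) Let $\sqrt n\le a\le a_{\delta_1}$. By (5.6), (5.7) and (5.2),

$$\Lambda_p(a)\le\Lambda_p(a_{\delta_1})\le KB(\sqrt n)\le KH_p(a).$$

(c) Let $a=a_\delta$ with $0\le\delta\le\delta_1$. The inequality $\ln(1+\delta)\le\delta(2+\delta)/(2+2\delta)$ gives

$$\ln\frac{B(\sqrt n)}{B(a_\delta/2)}=\frac n2\Big[\ln(1+\delta)-\frac\delta{1+\delta}\Big]+\frac12\ln\Big(1+\frac\delta2\Big)\le\frac{n\delta^2}{4(1+\delta)}+\frac\delta4=:\ell(\delta).$$

The function $\ell$ is convex, $\ell(0)=0$, and

$$\ell(\delta_1)=\frac9{16(4n+3)}+\frac3{16n}\le\frac{15}{56}<\ln\frac43.$$

By Lemma 5.1 and (5.6),

$$\ln\frac{KH_p(a_\delta)}{\Lambda_p(a_\delta)}\ge\ln\frac43-\frac1{6n}+g(\delta)-\ell(\delta).$$

The right side is concave in $\delta$. It is positive at $0$ because $\ln\frac43>\frac16$, and positive at $\delta_1$ by (5.7) and the bound on $\ell(\delta_1)$. So it is positive in between.

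(d) Let $a\ge2\sqrt n$. By Lemma 5.1,

$$H_p(a)\ge\tfrac43(2e)^{-1/2}\nu_p>0.571\,\nu_p>\nu_p/K\ge\Lambda_p(a)/K.\qquad\diamond$$

**Lemma 5.4** $\limsup_{p\to\infty}\kappa_p\le1/K$.

**Proof.** Fix $1<\alpha<2$ and let $a=\alpha\sqrt p$. By (5.5) and continuous dependence on the coefficients, $U(y/\sqrt p)\to\cosh y$ locally uniformly. With $c=1-y/(\alpha p)$, the functions

$$y\mapsto E|(1-c)a+cZ|^p/\nu_p$$

therefore converge pointwise to $e^{-y/\alpha}\cosh y$. They are convex, and their limit tends to infinity as $|y|\to\infty$. So their minima converge:

$$\Lambda_p(a)/\nu_p\to\min_ye^{-y/\alpha}\cosh y.\tag{5.8}$$

Now put $X=\theta+Z$ and consider the estimator $T=X-\operatorname{sign}(X)\,1\{|X|>a/2\}$. By symmetry we may assume $0\le\theta\le a$. Then

$$(T-\theta)_+^p\le(Z-1)_+^p+(1+Z)_+^p\,1\{Z\le a/2\},$$

$$(\theta-T)_+^p\le(-Z)_+^p+(1-Z)_+^p\,1\{-Z\le a/2\}.$$

Consequently,

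$$H_p(a)\le\tfrac12\nu_p+E(Z-1)_+^p+2E\big[(1+Z)_+^p;\,Z\le a/2\big].\tag{5.9}$$

Fix $0<u<1$. For large $p$ the function $(1+z)^p\varphi(z)$ increases on $[-1,u\sqrt p]$. Hence

$$E\big[(1+Z)_+^p;\,Z\le u\sqrt p\big]\le(1+u\sqrt p)^{p+1}e^{-u^2p/2}=(p/e)^{p/2}\big(ue^{(1-u^2)/2}\big)^pe^{O(\sqrt p)}.$$

This is $o(\nu_p)$, since $ue^{(1-u^2)/2}<1$ and $\nu_p\sim\sqrt2\,(p/e)^{p/2}$. The choice $u=\alpha/2$ handles the last term of (5.9). The choice $u=1/2$ gives

$$E(Z-1)_+^p\le E[Z_+^pe^{-Z}]\le o(\nu_p)+e^{-\sqrt p/2}\nu_p.$$

Thus $H_p(a)\le(\frac12+o(1))\nu_p$. Combine this with (5.8), let $\alpha\uparrow2$, and use (5.1). ⋄

**Theorem 5.5** *For every $p\ge2$ and every problem,*

$$\inf_T\sup_{\theta\in\Theta}E_\theta|T-L(\theta)|^p\ \ge\ \frac{3^{3/4}}4\ \min_m\sup_{\theta\in\Theta}E_\theta|\langle m,Y\rangle-L(\theta)|^p,$$

*where $T$ ranges over all estimators. For fixed $p$ the best constant is $\kappa_p$, and $\kappa_p\to3^{3/4}/4$ as $p\to\infty$.*

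**Proof.** We use the reduction of [8]. Let $\theta\in\Theta$ with $L(\theta)\ne0$. On the segment $[-\theta,\theta]$ the statistic $\langle\theta,Y\rangle/\|\theta\|$ is sufficient. It is normal with unit variance and mean bounded by $\|\theta\|$. Conditioning on it preserves linearity and, by Jensen's inequality, does not increase the risk. So the non-linear and linear minimax risks on the segment are

$$\Big(\frac{|L(\theta)|}{\|\theta\|}\Big)^pH_p(\|\theta\|)\qquad\text{and}\qquad\Big(\frac{|L(\theta)|}{\|\theta\|}\Big)^p\Lambda_p(\|\theta\|)=\inf_mR(\theta,m).$$

Hence the non-linear minimax risk on $\Theta$ is at least $\kappa_p\underline V$, which equals $\kappa_p\overline V$ by Theorem 4.3. Segments show that $\kappa_p$ cannot be increased. Lemmas 5.3 and 5.4 complete the proof. ⋄

**Remark 2.** In particular the quartic constant of [7] satisfies $\kappa>0.5698$. We do not determine $\kappa_p$ for any fixed $p$.

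## 6 Examples

**Example 1.** By Theorems 3.2 and 4.3, $\overline V=\underline V$ holds in every problem for each of the following non-convex losses.

| $w(x)$ | $\psi(x)$ | $x_0$ |
|---|---|---|
| $\lvert x\rvert^p$, $0<p<1$ | $(p-1)/x$ | $0$ |
| $\ln(1+\lvert x\rvert)$ | $-1/(1+x)$ | $0$ |
| $1-e^{-\lvert x\rvert}$ | $-1$ | $0$ |
| $1-e^{-x^2}$ (Welsch) | $1/x-2x$ | $\infty$ |
| $\ln(1+x^2)$ (Cauchy) | $1/x-2x/(1+x^2)$ | finite |
| $x^2/(1+x^2)$ (Geman–McClure) | $1/x-4x/(1+x^2)$ | finite |

Only the last two rows need an argument. With $k=2$ or $k=4$,

$$\psi'(x)=-\frac{1-kf(x^2)}{x^2},\qquad f(u)=\frac{u(u-1)}{(1+u)^2}.$$

The function $f$ is non-positive on $(0,1]$ and increases from 0 to 1 on $[1,\infty)$. So $\psi'$ has a single zero $x_0>1$, beyond which $\psi$ increases to 0. On $[1,x_0)$, $-\psi'$ is a product of positive decreasing functions, so $\psi'$ increases. On $(0,1]$ we have

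$$\psi''=\frac2{x^3}+\frac{2kx(3-x^2)}{(1+x^2)^3}>0.$$

Thus $\psi$ is convex on $(0,x_0)$.

**Example 2.** The truncated quartic loss $w(x)=\min(x^4,1)$ is not regular. Hence the minimax equality fails for it on some rectangle.

Here $r$ is continuous, and strictly increasing in $b$ when $s>0$. Put $b_1=r(1,1)^{1/4}<1$. As $s\to0$,

$$r(b,s)=b^4+6b^2s^2+3s^4-o(s^4)$$

uniformly in $b\le b_1$. So there is $\delta\in(0,1)$ such that $r(b,\delta)>b^4$ for all $b\le b_1$. The set

$$F=\{(b,s)\in\mathcal Q: b\le b_1,\ s\ge\delta,\ r(b,s)\le b^4\}$$

is compact and contains $(b_1,1)$. Let $(b_0,s_0)\in F$ have the smallest first coordinate. Clearly $b_0>0$.

Choose $b'<b_0$ with $r(b',\delta)>b_0^4$, and put $\gamma=r(b',s_0)<b_0^4$. Let $(b'',s'')$ maximize the first coordinate over $S_\gamma\cap\{s\ge\delta\}$. Then $b''\ge b'$, which forces $s''>\delta$. Also $b''<\gamma^{1/4}$, since otherwise $(\gamma^{1/4},s'')\in F$, contrary to the choice of $b_0$.

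Both $(\gamma^{1/4},0)$ and $(b'',s'')$ belong to $S_\gamma$. The segment joining them crosses the line $s=\delta$ at a point whose first coordinate exceeds $b''$. That point is not in $D_\gamma$, so $D_\gamma$ is not convex.

**Example 3.** Unlike Theorem 4.3(i), Theorem 5.5 has no analogue with one constant for all losses. Consider a normal mean in $[-a,a]$ and the loss

$$w(x)=1\{|x|>a/2\}+N\cdot1\{|x|>2a\}.$$

The observation clipped to $[-a,a]$ has risk at most $2\Phi(-a/2)$. A linear estimator with maximal risk at most 1 satisfies $2\Phi(-2a/\|m\|)\le1/N$. As $N\to\infty$ this forces $\|m\|\to0$, so the linear minimax risk tends to 1. Letting $a\to\infty$, we see that the ratio of the two minimax risks is unbounded.

## 7 Summary

For linear estimation of a linear function in model (1.1), the inf-sup risk is at most twice the sup-inf risk under every symmetric bowl-shaped loss, and the factor 2 is sharp. For each loss the exact worst case is given by the planar function $\Gamma$ (Theorem 4.2). The two risks always agree precisely when the sets $D_\gamma$ are convex (Theorem 4.3). This holds for many non-convex losses (Example 1), but fails for the truncated quartic loss (Example 2). For the losses $|x|^p$, $p\ge2$, restriction to linear estimators increases the minimax risk by a factor of at most $4/3^{3/4}$, and no smaller factor serves for all $p$ (Theorem 5.5).
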